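\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{program}{\medskip\indent {\bf PROG} }{\medskip}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}

\title{Quantifying Conflicts between R\'enyi Leakage Metrics in Finite and Infinite Order Deterministic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leakage of a deterministic program can be measured by the R\'enyi entropy of its output, but two parameters $0<\alpha<\beta\le\infty$ may rank two programs in opposite ways. Zhu and Srivatsa showed that, for uniform secrets and a bounded number of outputs, such conflicts disappear when constant factors are ignored. This paper determines those factors and removes the bound on the number of outputs. Suppose that a program with at most $n$ outputs leaks $x>1$ times as much as another under $\alpha$, and that the other leaks $y>1$ times as much under $\beta$, in the limit of large secrets. For $\beta\le1$, this is possible if and only if $x^\beta y^\alpha\le(n-1)^{\beta-\alpha}$. For $\alpha\ge1$, we give the exact region as well. For $\alpha<1<\beta$, we reduce it to a one-variable maximization and find the asymptotic size of the worst conflict. We then extend the conflict-free comparison to a class of programs with unboundedly many outputs, and show that this class is maximal under uniform priors. The comparison extends to all non-constant deterministic programs when factors polynomial in the number of outputs are ignored, and no subpolynomial tolerance suffices.
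\end{abstract}

\section{Introduction}\label{sec:intro}

A program that computes on a secret usually reveals part of it, and a designer who has two such programs needs to know which one reveals less. Quantitative information flow analysis answers this question with an entropy measure. Unfortunately, the answer can depend on the measure \cite{Smith,ZS,ZSH}. Consider the following two programs, in which the secret $A$ is uniform on $\{0,\dots,N-1\}$.

\begin{program}{\bf P1}
\begin{algorithmic}
\STATE $O=\min(A,8)$
\end{algorithmic}
\end{program}

\begin{program}{\bf P2}
\begin{algorithmic}
\IF{$A<16$} \STATE $O=1$ \ELSE \STATE $O=0$ \ENDIF
\end{algorithmic}
\end{program}

\noindent Write $IL_\alpha$ for the R\'enyi entropy of $O$ with parameter $\alpha$. As $N\to\infty$,
\begin{eqnarray*}
P1:&& IL_1\sim 8\,(\log N)/N,\qquad\ \, IL_{1/2}\sim 16/\sqrt N,\\
P2:&& IL_1\sim 16\,(\log N)/N,\qquad IL_{1/2}\sim 8/\sqrt N .
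\end{eqnarray*}
Thus each program leaks twice as much as the other, depending on the metric.

Zhu and Srivatsa \cite[Proposition 4.3]{ZS} proved that constant factors of this kind are the only obstacle for finite order programs (those with a bounded number of outputs) under uniform priors. Whether the limiting ratio of two leakages is zero, positive and finite, or infinite does not depend on $\alpha>0$. They also showed that no single constant works for all such programs \cite[Lemma 4.7]{ZS}. Their theorem does not say how large a ratio must be before it can be trusted, and it does not apply when the number of outputs grows with the secret.

Other work addresses neighboring questions. Yasuoka and Terauchi \cite{YT} and Malacaria \cite{Mal} showed that the usual metrics agree if one asks a program to leak less under \emph{every} prior. The resulting order is refinement of partitions, under which P1 and P2 are incomparable. The joint range of two entropies of a \emph{single} distribution was found by Harremo\"es and Tops\o e \cite{HT}, Berry and Sanders \cite{BS}, Harremo\"es \cite{Har}, and Sakai and Iwata \cite{SI}; their extremal distributions are our starting point. Recently, Li \cite{Li} proved that any two R\'enyi entropies with positive parameters are within a constant factor for weighted sums of uniform bits.

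In this paper we improve the theorem of Zhu and Srivatsa in two directions. First, we find the conflicts that are possible with $n$ outputs (Proposition \ref{prop:reduce} and Theorem \ref{thm:region}). The description is explicit, for every $n$, whenever $\alpha<\beta\le1$ or $1\le\alpha<\beta$. It shows, for instance, that under the two metrics above no pair of programs with at most nine outputs can exceed the factor $2$ in both directions. For $\alpha<1<\beta$ we obtain the worst conflict asymptotically, and we determine when the asymptotic formula is exact for all large $n$ (Theorem \ref{thm:factor}). Second, we replace the finite order assumption by a much weaker one, which cannot be relaxed further under uniform priors (Theorem \ref{thm:regular}), and we give a sharp substitute for the programs that violate it (Theorem \ref{thm:all}). Each of the last two theorems contains \cite[Proposition 4.3]{ZS} as a special case. To our knowledge these results are new, apart from the pieces credited below.

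{\bf Outline.} Section \ref{sec:model} sets up the model. Section \ref{sec:conflict} computes the size of conflicts, and Section \ref{sec:iop} treats infinite order programs. Section \ref{sec:exp} works through sample programs, and Section \ref{sec:summary} lists what remains open.

\section{Model Framework}\label{sec:model}

We use the model of \cite{ZS}, but allow arbitrary priors unless stated otherwise.

\begin{definition}
A {\em deterministic program} $C$ specifies, for each $N$, a prior for the secret $A\in\{0,\dots,N-1\}$ and a map $O=F_N(A)$. Let $\bp_N$ be the distribution of $O$, and let $\|\bp_N\|_0$ be the number of its nonzero entries. The program has {\em order at most $n$} if $\|\bp_N\|_0\le n$ for all $N$. It is a {\em finite order program} (FOP) if this holds for some $n$, and an {\em infinite order program} (IOP) otherwise.
\end{definition}

Only large $N$ matter. So that ratios are defined, we assume throughout that output distributions have at least two nonzero entries. Logarithms are natural. The leakage of $C$ is
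\[
IL_\gamma(C,N)=H_\gamma(\bp_N),\qquad H_\gamma(\bp)=\frac1{1-\gamma}\log\sum_ip_i^\gamma,\qquad 0<\gamma\le\infty,
\]
where $H_1$ is Shannon entropy and $H_\infty(\bp)=-\log\max_ip_i$. As in \cite[Proposition 4.3]{ZS}, we exclude $\gamma=0$, which gives Smith's one-guess leakage \cite{Smith} under a uniform prior. We use the standard facts that $H_\gamma(\bp)$ is continuous and Schur-concave in $\bp$, that it is nonincreasing in $\gamma$, and that
\begin{equation}\label{eq:norm}
H_\infty\le H_\gamma\le\gamma^*H_\infty\quad(\gamma>1),\qquad\text{where }\gamma^*=\frac{\gamma}{\gamma-1},\quad\infty^*=1.
\end{equation}

For two programs $C_1$ and $C_2$, put
\[
f_\gamma=\limsup_{N\to\infty}\frac{IL_\gamma(C_1,N)}{IL_\gamma(C_2,N)},\qquad
g_\gamma=\liminf_{N\to\infty}\frac{IL_\gamma(C_1,N)}{IL_\gamma(C_2,N)} .
\]
Each of these has one of three types: zero, positive and finite, or infinite. We call the pair \emph{consistent} if neither the type of $f_\gamma$ nor the type of $g_\gamma$ depends on $\gamma\in(0,\infty]$. The theorem of Zhu and Srivatsa states that any two FOPs with uniform priors are consistent. The next definition measures the disagreement that consistency still permits.

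\begin{definition}
Fix $0<\alpha<\beta\le\infty$ and $n\ge2$. A pair $(x,y)\in(1,\infty)^2$ is a {\em conflict of order $n$} if there are a program $C_1$ of order at most $n$ and a program $C_2$ such that
\[
\lim_{N\to\infty}\frac{IL_\alpha(C_1,N)}{IL_\alpha(C_2,N)}=x,\qquad
\lim_{N\to\infty}\frac{IL_\beta(C_2,N)}{IL_\beta(C_1,N)}=y .
\]
The {\em conflict factor} $D_n(\alpha,\beta)$ is the supremum of $\min(x,y)$ over all conflicts of order $n$. It is $1$ if there are none.
\end{definition}

We will see that the set of conflicts is unchanged if $C_2$ must have two outputs and both priors must be uniform.

\section{Conflicts in Information Leakage Metrics}\label{sec:conflict}

In this section $0<\alpha<\beta\le\infty$ are fixed. The idea is to treat the number of outputs as a real variable, and to deform one program into the other while tracking both leakages.

For real $m\ge1$ and $0<t\le m/(m+1)$, let
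\[
G_\gamma(m,t)=\frac1{1-\gamma}\log\left[(1-t)^\gamma+m^{1-\gamma}t^\gamma\right],
\]
extended by continuity to $\gamma=1,\infty$. For integer $m$ this is the entropy of $\bv_m(t)=(1-t,t/m,\dots,t/m)$. As a function of $t$, it increases strictly from $0$ to $\log(m+1)$. We can therefore define an increasing function $U_m$ on $(0,\log(m+1)]$ by
\[
U_m\big(G_\beta(m,t)\big)=G_\alpha(m,t).
\]
Note that $U_1(\log2)=\log2$. By \eqref{eq:norm}, for integer $m$ the function $U_m$ for $\beta=\infty$ is the pointwise limit of those for finite $\beta$. Also, for fixed $m$ and $t\to0$,
\begin{equation}\label{eq:small}
G_\gamma(m,t)\sim
\begin{cases}
m^{1-\gamma}t^\gamma/(1-\gamma),&\gamma<1,\\
t\log(1/t),&\gamma=1,\\
\gamma^*t,&\gamma>1.
\end{cases}
\end{equation}

The first lemma is known \cite{BS,Har,SI}. We include a short proof by the classical sign-change method \cite{KN}.

\begin{lemma}\label{lem:extremal}
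Let $H_\beta(\bp)=\ell$. If $\|\bp\|_0\le m+1$ for an integer $m$, then $H_\alpha(\bp)\le U_m(\ell)$. If $\ell\le\log2$, then $H_\alpha(\bp)\ge U_1(\ell)$.
\end{lemma}
\begin{proof}
Order the entries so that $p_1\ge p_2\ge\cdots$. The vector $\bp$ majorizes $\bv_m(1-p_1)$, and it is majorized by $\bv_1(1-p_1)$ when $p_1\ge1/2$. This settles $\beta=\infty$.

Let $\beta<\infty$. Put $\xi_\gamma(\tau)=(\tau^{\gamma-1}-1)/(\gamma-1)$, with $\xi_1=\log$. Then $H_\gamma(\ba)$ is a strictly increasing function of $S_\gamma(\ba)=-\sum_ia_i\xi_\gamma(a_i)$. For distributions $\ba,\ba'$, let $J(\tau)=\#\{i:a_i>\tau\}-\#\{i:a_i'>\tau\}$. Since $(\tau\xi_\gamma)'=\gamma\xi_\gamma+1$,
\[
\int_0^1J=0,\qquad S_\gamma(\ba')-S_\gamma(\ba)=\gamma\int_0^1\xi_\gamma J .
\]
Suppose that $H_\beta(\ba)=H_\beta(\ba')$, that $J\ge0$ on $[\tau_1,\tau_2)$ for some $0<\tau_1\le\tau_2$, and that $J\le0$ elsewhere. We claim that $H_\alpha(\ba)\le H_\alpha(\ba')$. If $\tau_1=\tau_2$, then $J=0$ almost everywhere and the claim is clear. Otherwise, subtract from $\xi_\alpha$ the affine function of $\xi_\beta$ that agrees with it at $\tau_1$ and $\tau_2$. This does not change $\int\xi_\alpha J$. Since $\xi_\alpha'/\xi_\beta'=\tau^{\alpha-\beta}$ decreases, $\xi_\alpha$ is a concave function of $\xi_\beta$. The difference therefore has the sign pattern of $J$, and $\int\xi_\alpha J\ge0$.

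For the first assertion, apply the claim to $\ba=\bp$ and $\ba'=\bv_m(t)$, where $G_\beta(m,t)=\ell$, with the interval $[t/m,p_1)$. For the second, apply it to $\ba=\bv_1(s)$ and $\ba'=\bp$, where $G_\beta(1,s)=\ell$, with the interval $[p_2,1-s)$.
\end{proof}

To differentiate $G_\gamma$ we use two positive functions,
\[
b(w)=\frac{w}{1-e^{-w}}=\Big(\int_0^1e^{-\lambda w}d\lambda\Big)^{-1},\qquad
\psi(u)=-\frac{(1-u)\log(1-u)}{u}=\int_0^1\frac{1-u}{1-\lambda u}\,d\lambda .
\]
The integrals show that $b$ increases on $\mathbb R$, that $\psi$ decreases on $(-\infty,1)$, and that $b(0)=\psi(0)=1$. For $t<m/(m+1)$ and finite $\gamma$, put
\begin{gather*}
\mu=\log m,\qquad h=-\log(1-t),\qquad z=\log\frac{m(1-t)}t>0,\qquad w_\gamma=(\gamma-1)z,\\
b_\gamma=b(w_\gamma),\qquad c_\gamma=b(-w_\gamma)=b_\gamma-w_\gamma=e^{-w_\gamma}b_\gamma,\qquad
X_\gamma=t(1-e^{-w_\gamma})=tw_\gamma/b_\gamma,\\
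R_\gamma=b_\gamma(1-X_\gamma)=c_\gamma+(1-t)w_\gamma,\qquad E_\gamma=R_\gamma G_\gamma/t .
\end{gather*}
The bracket in the definition of $G_\gamma$ equals $(1-t)^{\gamma-1}(1-X_\gamma)$. Hence
\begin{equation}\label{eq:GE}
G_\gamma=h-\frac{\log(1-X_\gamma)}{\gamma-1}\quad(\gamma\ne1),\qquad G_1=h+tz,\qquad E_\gamma=\frac htR_\gamma+z\psi(X_\gamma).
\end{equation}

\begin{lemma}\label{lem:diff}
Let $\beta<\infty$ and $Q=\beta c_\alpha-\alpha c_\beta$. Then $Q>0$, and
\begin{gather}
R_\gamma\,dG_\gamma=tc_\gamma\,d\mu+\gamma z\,dt,\label{eq:dG}\\
\beta E_\alpha\,d\log G_\alpha-\alpha E_\beta\,d\log G_\beta=Q\,d\mu,\label{eq:key}\\
\eta:=\frac{d\log U_m(\ell)}{d\log\ell}=\frac{\alpha E_\beta}{\beta E_\alpha}\le1.\label{eq:eta}
\end{gather}
Consequently, for integer $m$ and every $\beta\le\infty$, the function $U_m(\ell)/\ell$ is nonincreasing.
\end{lemma}
\begin{proof}
We have $Q>0$ because $c_\gamma$ is positive and decreases in $\gamma$. Direct differentiation gives
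\[
\frac{\partial G_\gamma}{\partial\mu}=\frac{te^{-w_\gamma}}{1-X_\gamma}=\frac{tc_\gamma}{R_\gamma},\qquad
\frac{\partial G_\gamma}{\partial t}=\frac{\gamma(1-e^{-w_\gamma})}{(\gamma-1)(1-X_\gamma)}=\frac{\gamma z}{R_\gamma},
\]
with the values $t$ and $z$ at $\gamma=1$. This is \eqref{eq:dG}. Dividing by $t$ and eliminating $dt$ between the cases $\gamma=\alpha$ and $\gamma=\beta$ gives \eqref{eq:key}. Setting $d\mu=0$ gives the formula for $\eta$.

Since $(1-t)h/t=\psi(t)$, equation \eqref{eq:GE} can be written as
\[
\frac{E_\gamma}{\gamma}=z\psi(t)+\frac1\gamma\left[\frac htc_\gamma+z\big(\psi(X_\gamma)-\psi(t)\big)\right].
\]
As $\gamma$ grows, $c_\gamma$ decreases, and $X_\gamma$ increases while staying below $t$. So the bracket is positive and decreasing, which proves $\eta\le1$. The last assertion follows, by a limit when $\beta=\infty$.
\end{proof}

We can now reduce the search for conflicts to one variable. For $m=n-1$ and $y>1$, define
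\[
\phi_y(\ell)=\frac{U_m(\ell/y)}{U_1(\ell)},\qquad \Phi_n(y)=\sup_{0<\ell\le\log2}\phi_y(\ell).
\]

\begin{prop}\label{prop:reduce}
If $\|\bp\|_0\le n$ and $y=H_\beta(\bp')/H_\beta(\bp)>1$, then $H_\alpha(\bp)/H_\alpha(\bp')\le\Phi_n(y)$. A pair $(x,y)\in(1,\infty)^2$ is a conflict of order $n$ if and only if $x\le\Phi_n(y)$. Every conflict is realized with uniform priors and with $C_2$ of order two.
\end{prop}
\begin{proof}
Let $\ell=H_\beta(\bp')$. If $\ell\le\log2$, Lemma \ref{lem:extremal} bounds the ratio by $\phi_y(\ell)$. If $\ell>\log2$, then $H_\alpha(\bp')\ge\ell$ and Lemmas \ref{lem:extremal} and \ref{lem:diff} give
\[
\frac{H_\alpha(\bp)}{H_\alpha(\bp')}\le\frac{U_m(\ell/y)}{\ell}\le\frac{U_m((\log2)/y)}{\log2}=\phi_y(\log2).
\]
This proves the first assertion. The function $\Phi_n(y)$ is nonincreasing, while $y\Phi_n(y)$ is nondecreasing by Lemma \ref{lem:diff}. So $\Phi_n$ is continuous, and the bound passes to the limit $N\to\infty$.

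Conversely, let $1<x<\Phi_n(y)$. Choose $\ell$ with $\phi_y(\ell)>x$, and choose $\bp'=\bv_1(s)$ with $H_\beta(\bp')=\ell$. For a distribution $\br$ on $m$ points, consider $\bp=(1-t,t\br)$ with $0<t\le1/2$. Its entropy $H_\beta$ increases strictly in $t$, from $0$ to at least $\log2$. So exactly one $t$ gives $H_\beta(\bp)=\ell/y$, and this $t$ depends continuously on $\br$. As $\br$ moves from a point mass to the uniform distribution, $H_\alpha(\bp)/H_\alpha(\bp')$ moves from $U_1(\ell/y)/U_1(\ell)<1$ to $\phi_y(\ell)$. It therefore takes the value $x$.

Rounding the entries of $\bp$ and $\bp'$ to multiples of $1/N$ gives programs with uniform priors that realize $(x,y)$. For $x=\Phi_n(y)$, take pairs of distributions for $x_j\uparrow x$, and round the $j$th pair, with $j=j(N)\to\infty$ sufficiently slowly.
\end{proof}

It remains to locate the supremum. For parameters at least $1$ we need the following monotonicity property.

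\begin{lemma}\label{lem:eta}
Let $1\le\alpha<\beta<\infty$. In the region where $z>0$ and $G_\beta\le\log2$, the quantity $\eta$ is nondecreasing in $\mu$ along every level curve of $G_\alpha$ and along every level curve of $G_\beta$.
\end{lemma}
\begin{proof}
Put $\rho=t/(1-t)$ and $\Delta=b_\beta-b_\alpha$. For $\gamma\ge1$, equation \eqref{eq:GE} and the inequality $-\log(1-u)\ge u$ give
\begin{equation}\label{eq:Glow}
G_\gamma\ge h+tz/b_\gamma .
\end{equation}

First we compute the derivative of $\eta$. By \eqref{eq:GE},
\[
\frac{tz}{R_\gamma}=\frac{e^{(\gamma-1)(G_\gamma-h)}-1}{\gamma-1},\qquad\text{so}\qquad
d\log\frac{tz}{R_\gamma}=\frac{b_\gamma}{tz}\,(dG_\gamma-dh).
\]
For $\gamma=1$ the first identity reads $tz=G_1-h$, and the second still holds. Since $\eta=\alpha R_\beta G_\beta/(\beta R_\alpha G_\alpha)$,
\[
tz\,d\log\eta=\Big(b_\alpha-\frac{tz}{G_\alpha}\Big)dG_\alpha-\Big(b_\beta-\frac{tz}{G_\beta}\Big)dG_\beta+\Delta\,dh .
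\]
Let $\{\gamma,\delta\}=\{\alpha,\beta\}$, and move along a level curve of $G_\delta$. By \eqref{eq:dG},
\[
\frac{dh}{d\mu}=-\frac{\rho c_\delta}{\delta z},\qquad \frac{dG_\gamma}{d\mu}=\pm\frac{tQ}{\delta R_\gamma},
\]
with the plus sign when $\gamma=\alpha$. Substituting, and then using \eqref{eq:Glow}, we get in both cases
\begin{equation}\label{eq:deta}
\delta tz\,\frac{d\log\eta}{d\mu}=\Big(b_\gamma-\frac{tz}{G_\gamma}\Big)\frac{tQ}{R_\gamma}-\frac{\rho\Delta c_\delta}{z}
\ \ge\ \frac{\rho}{zP}\big(b_\gamma Q-\Delta c_\delta P\big),
\end{equation}
where
\[
P=\frac{1-X_\gamma}{1-t}\Big(\frac th+\frac{b_\gamma}z\Big)=(1+\rho e^{-w_\gamma})\frac th+\gamma-1+\frac{(1+\rho)c_\gamma}{z}.
\]

Next we bound $P$. We have $t/h\le1$ and $(1+\rho)t/h=\rho/\log(1+\rho)\le1+\rho/2$. A convex combination of these inequalities gives $(1+\rho e^{-w_\gamma})t/h\le1+\rho e^{-w_\gamma}/2$. Also $e^{-w_\gamma}\le c_\gamma$, since $b_\gamma\ge1$. Thus
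\[
P\le\gamma+c_\gamma V,\qquad V=\frac\rho2+\frac{1+\rho}z .
\]
The function $b(w)e^{-w/2}=(w/2)/\sinh(w/2)$ decreases from $1$ on $w\ge0$. Its square at $w_\gamma$ is $b_\gamma c_\gamma$, so $1\ge b_\alpha c_\alpha\ge b_\beta c_\beta$. Expanding $Q$ and $\Delta$ gives, for either choice of $\gamma$,
\[
b_\gamma Q-\gamma\Delta c_\delta=\beta b_\alpha c_\alpha-\alpha b_\beta c_\beta\ge(\beta-\alpha)b_\alpha c_\alpha\ge(\beta-\alpha)c_\alpha .
\]
Therefore
\begin{equation}\label{eq:last}
b_\gamma Q-\Delta c_\delta P\ge c_\alpha\big(\beta-\alpha-\Delta c_\beta V\big).
\end{equation}

Finally we bound $\Delta$. On $w\ge0$ we have $b'\le b/2$, because $b(w)e^{-w/2}$ decreases. We also have $b'\le1$, because $b(w)-w=b(-w)$ decreases. Hence $\Delta\le(\beta-\alpha)z\min(1,b_\beta/2)$. Using $b_\beta c_\beta\le1$, $\rho=(1+\rho)t$, $1+\rho=e^h$ and \eqref{eq:Glow},
\[
\frac{\Delta c_\beta V}{\beta-\alpha}\le\frac{\rho zc_\beta}2+\frac{(1+\rho)b_\beta c_\beta}2
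\le\frac{e^h}2\Big(\frac{tz}{b_\beta}+1\Big)\le\frac{e^{G_\beta}}2\le1 .
\]
So the right sides of \eqref{eq:last} and \eqref{eq:deta} are nonnegative.
\end{proof}

We are ready for the main result on conflicts. When both parameters are at most $1$, the extreme conflicts occur between programs that leak almost nothing. When both are at least $1$, they occur when $C_2$ outputs one unbiased bit.

\begin{theorem}\label{thm:region}
Let $n\ge2$ and $x,y>1$.
\begin{enumerate}
\item If $0<\alpha<\beta\le1$, then $(x,y)$ is a conflict of order $n$ if and only if
\[
x^\beta y^\alpha\le(n-1)^{\beta-\alpha}.
\]
\item If $1\le\alpha<\beta\le\infty$, then $(x,y)$ is a conflict of order $n$ if and only if
\[
x\le\frac{H_\alpha(\bv_{n-1}(t))}{\log2},\qquad\text{where $t\in(0,\tfrac12)$ solves }\ H_\beta(\bv_{n-1}(t))=\frac{\log2}{y}.
\]
\end{enumerate}
The same inequalities hold for the two leakage ratios at any single $N$, provided that both ratios exceed $1$ and $C_1$ has at most $n$ outputs at that $N$.
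\end{theorem}
\begin{proof}
We use Proposition \ref{prop:reduce}, which also gives the last sentence. If $n=2$, then $\Phi_n(y)\le1$, so there are no conflicts, and neither inequality can hold. Let $m=n-1\ge2$.

First, suppose $\beta\le1$. For $\gamma\le1$ we have $X_\gamma\le0$, so $R_\gamma\ge b_\gamma$ and $\psi(X_\gamma)\ge1$. Since $h\ge t$, equation \eqref{eq:GE} gives $E_\gamma\ge b_\gamma+z$. Since $b_\alpha\le b_\beta$,
\begin{equation}\label{eq:Q}
Q=\beta(b_\alpha+z)-\alpha(b_\beta+z)\le(\beta-\alpha)(b_\alpha+z)\le(\beta-\alpha)\min(E_\alpha,E_\beta).
\end{equation}
Fix $\ell\le\log2$ with $\phi_y(\ell)>1$, and let $\lambda=\log y/\log m$. For $0\le\mu\le\log m$, choose $t(\mu)$ so that $G_\beta(e^\mu,t(\mu))=\ell e^{-\lambda\mu}$. This path is continuous, and for $\mu>0$ it is smooth and has $z>0$. Along it, $G_\alpha$ runs from $U_1(\ell)$ to $U_m(\ell/y)$. By \eqref{eq:key} and \eqref{eq:Q},
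\[
\beta\,\frac{d\log G_\alpha}{d\mu}=\frac{Q-\alpha\lambda E_\beta}{E_\alpha}\le(\beta-\alpha-\alpha\lambda)\,\frac{\min(E_\alpha,E_\beta)}{E_\alpha}.
\]
If $\beta-\alpha-\alpha\lambda$ were negative, $G_\alpha$ would decrease, contrary to $\phi_y(\ell)>1$. So the right side is at most $\beta-\alpha-\alpha\lambda$. Integrating gives
\[
\phi_y(\ell)^\beta\le m^{\beta-\alpha}y^{-\alpha}.
\]
To see that this bound is approached, let $\ell\to0$ and write $\ell=G_\beta(1,s)=yG_\beta(m,t)$. By \eqref{eq:small}, $(s/t)^\beta\to ym^{1-\beta}$. (For $\beta=1$, first take logarithms to get $\log s\sim\log t$.) Hence
\[
\phi_y(\ell)\sim m^{1-\alpha}(t/s)^\alpha\to m^{1-\alpha/\beta}y^{-\alpha/\beta},
\]
which proves part 1.

Second, suppose $\alpha\ge1$. The asserted bound on $x$ is $\phi_y(\log2)$, so it suffices to prove
\begin{equation}\label{eq:coin}
\phi_y(\ell)\le\max\{1,\phi_y(\log2)\}\qquad(0<\ell\le\log2).
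\end{equation}
We may assume $\beta<\infty$, since \eqref{eq:coin} passes to the limit. Let $\ell<\log2$ and $\phi_y(\ell)>1$. Define $s$ and $t$ by $G_\beta(1,s)=\ell$ and $G_\beta(m,t)=\ell/y$.

Starting from $(1,s)$, increase $\mu$ along the level curve $G_\alpha=U_1(\ell)$. By \eqref{eq:key}, $G_\beta$ decreases along this curve. At $\mu=\log m$ it is below $\ell/y$, because $U_1(\ell)<U_m(\ell/y)$. So it equals $\ell/y$ at an earlier point. From that point, follow the level curve $G_\beta=\ell/y$ to $(m,t)$. The whole path has $G_\beta<\log2$, and hence $z>0$. Lemma \ref{lem:eta} now gives
\[
\frac{d\log\phi_y(\ell)}{d\log\ell}=\eta(m,t)-\eta(1,s)\ge0 .
\]
Thus the continuous function $\phi_y$ is nondecreasing wherever it exceeds $1$. This proves \eqref{eq:coin}.
\end{proof}

We next compute the conflict factor for all pairs of parameters. The limit for $\alpha>1$ in part 3 also follows from the dimension-free bound in \cite[Theorem 4]{Har}; we include it for completeness.

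\begin{theorem}\label{thm:factor}
Write $D_n=D_n(\alpha,\beta)$.
\begin{enumerate}
\item If $0<\alpha<\beta\le1$, then $D_n=(n-1)^{(\beta-\alpha)/(\beta+\alpha)}$ for every $n\ge2$.
\item If $0<\alpha<1<\beta\le\infty$, put $d=(n-1)^{(1-\alpha)/(1+\alpha)}$. Then $D_n\ge d$, and $D_n/d\to1$ as $n\to\infty$. If $\alpha\le1/2$ or $\alpha+\beta<2$, then $D_n=d$ for all sufficiently large $n$. Otherwise $D_n>d$ for every $n\ge3$.
\item If $1\le\alpha<\beta\le\infty$, then $D_n=G_\alpha(n-1,t)/\log2$, where $t$ is the unique solution of $G_\alpha(n-1,t)\,G_\beta(n-1,t)=(\log2)^2$. As $n\to\infty$,
\[
D_n\sim\sqrt{(\log n)/\beta^*}\quad\text{if }\alpha=1,\qquad D_n\to\sqrt{\alpha^*/\beta^*}\quad\text{if }\alpha>1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=n-1$. Part 1 follows by putting $x=y$ in Theorem \ref{thm:region}.

Consider part 2. By Proposition \ref{prop:reduce}, it suffices to maximize $\min(x,y)$ over
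\[
x=\frac{G_\alpha(m,t)}{G_\alpha(1,s)},\qquad y=\frac{G_\beta(1,s)}{G_\beta(m,t)} .
\]
If $t\to0$ with $s/t=d$, then $x,y\to d$ by \eqref{eq:small}. So $D_n\ge d$. For the other assertions we study
\[
\Lambda=\log\frac{xy^\alpha}{d^{1+\alpha}}=\log\frac{xy^\alpha}{m^{1-\alpha}} .
\]
Taylor expansion at $t=0$ gives
\begin{align}
\log\big[(1-\alpha)G_\alpha(m,t)\big]&=\log(m^{1-\alpha}t^\alpha)-(\alpha+o(1))(t/m)^{1-\alpha}+O(t^\alpha),\label{eq:expa}\\
\log G_\beta(m,t)&=\log(\beta^*t)-(\beta^{-1}+o(1))(t/m)^{\beta-1}+O(t).\label{eq:expb}
\end{align}
Here \eqref{eq:expa} holds for fixed $m$, and \eqref{eq:expb} holds uniformly in $m\ge1$. When $\beta=\infty$, all terms with exponent $\beta-1$ are omitted, here and below.

Let $m\to\infty$, and suppose $x,y\ge d$. The following estimates are uniform over such pairs. We have $G_\alpha(1,s)\le(\log n)/d\to0$, so $s\to0$. Also $t\le G_\beta(m,t)\le G_\beta(1,s)/d$, so $t=o(s)$. Put $a=(1-\alpha)G_\alpha(m,t)$. For large $m$,
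\[
ae^{a/2}\le e^a-1\le m^{1-\alpha}t^\alpha,\qquad a\ge d\,(1-\alpha)G_\alpha(1,s)\ge d\,s^\alpha/2 .
\]
Hence $\log a\le\log(m^{1-\alpha}t^\alpha)-d\,s^\alpha/4$. Combine this with \eqref{eq:expa} at $(1,s)$, and with \eqref{eq:expb} at $(1,s)$ and $(m,t)$. The leading logarithms cancel, leaving
\[
\Lambda\le(\alpha+o(1))\,s^{1-\alpha}-\Big(\frac\alpha\beta+o(1)\Big)s^{\beta-1}-\Big(\frac d4-O(1)\Big)s^\alpha .
\]
In particular $\Lambda\le o(1)$. Since $\min(x,y)^{1+\alpha}\le xy^\alpha$, this gives $D_n/d\to1$. If $\alpha\le1/2$, the third term dominates the first. If $\alpha+\beta<2$, the second term dominates the first. In either case $\Lambda<0$ for large $m$, which contradicts $x,y\ge d$. So $D_n=d$.

Now let $\alpha>1/2$ and $\alpha+\beta\ge2$, and fix $m\ge2$. Let $t\to0$, and choose $s$ so that $y=d$. Then $s/t\to d$. With $\sigma=1/(md)<1$, the two expansions give
\[
\Lambda=\alpha(1-\sigma^{1-\alpha})s^{1-\alpha}-\frac\alpha\beta(1-\sigma^{\beta-1})s^{\beta-1}+o(s^{1-\alpha}).
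\]
The subtracted term is negligible if $\alpha+\beta>2$, and it is $1/\beta$ times the first term if $\alpha+\beta=2$. So $\Lambda>0$ for small $t$, which means that $x>d=y$. Increasing $s$ slightly makes both ratios exceed $d$.

Finally consider part 3. On the boundary in Theorem \ref{thm:region}, $x=G_\alpha(m,t)/\log2$ increases with $t$ and $y=(\log2)/G_\beta(m,t)$ decreases. So $\min(x,y)$ is largest when $x=y$, which is the stated equation. At its solution, $D_n^2=G_\alpha/G_\beta$ and $t\le h\le G_\beta\le\log2$.

If $\alpha>1$, then $G_\gamma=\gamma^*h+o(1)$ for $\gamma=\alpha,\beta$ as $m\to\infty$. So $h\to(\log2)/\sqrt{\alpha^*\beta^*}$ and $D_n^2\to\alpha^*/\beta^*$. If $\alpha=1$, then $G_1\ge t\log m$ and $G_\beta\ge t$ force $t\to0$. Thus $G_\beta\sim\beta^*t$ and $G_1=t\log m+O(t\log(1/t))$. The equation gives $\beta^*t^2\log m\to(\log2)^2$, and so $D_n=(\log2)/G_\beta\sim\sqrt{(\log m)/\beta^*}$.
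\end{proof}

\section{Quantifying Information Leakage in IOPs}\label{sec:iop}

The conflict factor is unbounded in $n$ whenever $\alpha\le1$, so some restriction on IOPs is unavoidable. The extreme examples above spread their unlikely outputs evenly over many values. In this section we show that consistency holds whenever this spread is limited, however many outputs there are.

Given $\bp$, let $h=H_\infty(\bp)$ and $t=1-e^{-h}$. After reordering, write $\bp=(1-t,t\br)$. Thus $\br$ is the distribution of the output given that it differs from a fixed most likely value. Define
\[
\kappa_\alpha(\bp)=\frac{H_\alpha(\br)}{1+h},\qquad
T_\alpha(h)=\begin{cases}
h^\alpha(1+h)^{1-\alpha},&0<\alpha<1,\\
h\,[1+\log(1+1/h)],&\alpha=1,\\
h,&\alpha>1.
\end{cases}
\]
For small $h$, the functions $T_\alpha$ have the same orders of magnitude as the three levels in \cite[Lemma 4.1]{ZS}.

\begin{lemma}\label{lem:levels}
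For each $\alpha\in(0,\infty]$ there is a constant $K$, depending only on $\alpha$, such that every $\bp$ satisfies
\begin{equation}\label{eq:two}
\frac1K\le\frac{H_\alpha(\bp)}{T_\alpha(h)}\le K\min\big\{\|\bp\|_0,\ e^{2\kappa_\alpha(\bp)}\big\}.
\end{equation}
If $\alpha<1$, then also
\begin{equation}\label{eq:kappa}
H_\alpha(\bp)\ge\kappa_\alpha(\bp)\,T_\alpha(h).
\end{equation}
Moreover, $\min(\alpha,1/2)\le d\log T_\alpha/d\log h\le1$.
\end{lemma}
\begin{proof}
For $\alpha>1$, the bounds \eqref{eq:two} follow from \eqref{eq:norm}, and the logarithmic derivative is $1$. Let $\alpha\le1$, and write $n=\|\bp\|_0$ and $\kappa=\kappa_\alpha(\bp)$. Note that $h/(1+h)\le t\le\min(1,h)$ and $T_\alpha(h)\ge\max(h,h^\alpha)$.

Consider the lower bound in \eqref{eq:two}. For $h\ge\log2$, we have $H_\alpha(\bp)\ge h$, and $T_\alpha(h)/h$ is bounded. For $h\le\log2$, majorization gives $H_\alpha(\bp)\ge G_\alpha(1,t)$. The ratio $G_\alpha(1,t)/T_\alpha(h)$ is positive and continuous, and by \eqref{eq:small} it has a positive limit at $0$.

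Next let $\alpha<1$, and put $M=e^{(1-\alpha)H_\alpha(\br)}\in[1,n]$. Then
\[
(1-\alpha)H_\alpha(\bp)=\log\big[(1-t)^\alpha+t^\alpha M\big]\le\min\{h^\alpha M,\ \log2+\log M\}.
\]
The first entry of the minimum is at most $nh^\alpha$, and it is at most $e^{2\kappa}h^\alpha$ when $h\le1$. The second is at most $(1+2\kappa)h$ when $h>1$. This proves the upper bound. In the other direction, $(1-t)^\alpha\ge1-t^\alpha$, and $1-t^\alpha+t^\alpha M\ge M^{t^\alpha}$ by the weighted AM--GM inequality. So $H_\alpha(\bp)\ge t^\alpha H_\alpha(\br)\ge\kappa T_\alpha(h)$, which is \eqref{eq:kappa}.

For $\alpha=1$, we have $H_1(\bp)=H_1(1-t,t)+tH_1(\br)$. The first term is at most $t(1+\log(1/t))\le T_1(h)$. The second is at most $h\min(\log n,2\kappa)$. This proves the upper bound.

Finally, the logarithmic derivative of $T_\alpha$ is $\alpha+(1-\alpha)h/(1+h)$ for $\alpha<1$. For $\alpha=1$ it is $1-\{(1+h)[1+\log(1+1/h)]\}^{-1}$, which is at least $1/2$ because $\log(1+1/h)\ge1/(1+h)$.
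\end{proof}

\begin{definition}
A program is {\em regular} if $\sup_N\kappa_\alpha(\bp_N)<\infty$ for every $\alpha\in(0,1)$.
\end{definition}

By monotonicity, the supremum is then finite for every $\alpha>0$. Every FOP is regular, since $\kappa_\alpha(\bp)\le\log\|\bp\|_0$.

\begin{theorem}\label{thm:regular}
\begin{enumerate}
\item Any two regular programs, with arbitrary priors, are consistent.
\item If $C_1$ has a uniform prior and is not regular, then there is a regular program $C_2$ with a uniform prior such that $f_\infty=g_\infty=1$, but $f_\alpha=\infty$ for some $\alpha\in(0,1)$. If $IL_\infty(C_1,N)$ is bounded, then $C_2$ can be taken to be a FOP.
\end{enumerate}
Thus, among programs with uniform priors, the regular programs form a maximal pairwise consistent class.
\end{theorem}
\begin{proof}
Fix $\alpha$. For regular programs, Lemma \ref{lem:levels} and the mean value theorem give
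\begin{equation}\label{eq:transfer}
\log\frac{IL_\alpha(C_1,N)}{IL_\alpha(C_2,N)}=\theta_N\log\frac{IL_\infty(C_1,N)}{IL_\infty(C_2,N)}+O(1),\qquad\min(\alpha,\tfrac12)\le\theta_N\le1 .
\end{equation}
Along any subsequence, one of the two logarithms tends to $+\infty$ if and only if the other does, and likewise for $-\infty$. So $f_\alpha$ has the type of $f_\infty$, and $g_\alpha$ has the type of $g_\infty$.

For part 2, let $h=IL_\infty(C_1,N)$. Since the prior is uniform, $j=Ne^{-h}$ is an integer smaller than $N$. Let $C_2$ be the program $O=\lfloor A/j\rfloor$. Its largest output probability is $j/N$, so $IL_\infty(C_2,N)=h$. It has $\lceil e^h\rceil$ outputs, so it is a FOP if $h$ is bounded. Its vector $\br$ has fewer than $e^h$ entries, so its values of $\kappa_\alpha$ are at most $1$, and $C_2$ is regular. By \eqref{eq:two} and \eqref{eq:kappa}, for $\alpha<1$,
\[
\frac{IL_\alpha(C_1,N)}{IL_\alpha(C_2,N)}\ge\frac{\kappa_\alpha(\bp_N)}{Ke^2},
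\]
where $\bp_N$ is the output distribution of $C_1$. The right side is unbounded for some $\alpha\in(0,1)$.
\end{proof}

For the remaining programs, constant factors must be replaced by powers of the number of outputs. Suppose that $C_1$ and $C_2$ have at most $n_N\ge2$ outputs at size $N$. Let $\bar f_\gamma$ and $\bar g_\gamma$ be the upper and lower limits of
\begin{equation}\label{eq:scaled}
\frac1{\log n_N}\,\log\frac{IL_\gamma(C_1,N)}{IL_\gamma(C_2,N)} .
\end{equation}

\begin{theorem}\label{thm:all}
For any two programs, with arbitrary priors, whether $\bar f_\gamma$ is $-\infty$, finite, or $+\infty$ does not depend on $\gamma\in(0,\infty]$. The same holds for $\bar g_\gamma$.

The normalization is optimal. Replace $\log n_N$ in \eqref{eq:scaled} by $\omega(n_N)$, where $0<\omega(n)=o(\log n)$. Then for any $0<\alpha<\beta\le1$ there are a sequence $n_N\to\infty$ and two programs, with uniform priors and at most $n_N$ outputs, for which the expression tends to $+\infty$ at $\gamma=\alpha$ and to $-\infty$ at $\gamma=\beta$.
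\end{theorem}
\begin{proof}
By \eqref{eq:two}, equation \eqref{eq:transfer} holds for all programs with $O(\log n_N)$ in place of $O(1)$. Dividing by $\log n_N$ proves the first assertion.

For each $n\ge3$, Theorem \ref{thm:region} and Proposition \ref{prop:reduce} give two programs of order at most $n$, with uniform priors, that realize the conflict $(D_n,D_n)$. At size $N$, use the pair with $n=n_N$, where $n_N\to\infty$ so slowly that both ratios are at least $D_{n_N}/2$. Since $\log D_n=\frac{\beta-\alpha}{\beta+\alpha}\log(n-1)$, the second assertion follows.
\end{proof}

These theorems extend the comparison procedure of \cite[Algorithm 4.4]{ZS}. Every verdict of the following procedure is valid for all $\gamma\in(0,\infty]$.

\begin{algorithm}\label{alg:compare}
For any deterministic programs $C_1$ and $C_2$:
\begin{algorithmic}
\IF{$C_1$ and $C_2$ are regular}
\STATE compare them through $f_\infty$ and $g_\infty$, as in \cite[Algorithm 4.4]{ZS}
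\ELSIF{$\bar g_\infty=+\infty$}
\STATE report that $C_1$ leaks more
\ELSIF{$\bar f_\infty=-\infty$}
\STATE report that $C_2$ leaks more
\ELSE
\STATE give no verdict
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Experimental Results}\label{sec:exp}

We now apply the results to sample programs with uniform priors. All values are obtained analytically.

We first return to PROG P1 and PROG P2, with the constants $8$ and $16$ replaced by $m$ and $L$. Their output distributions are $\bv_m(m/N)$ and $\bv_1(L/N)$. For $\alpha<\beta\le1$, equation \eqref{eq:small} gives
\[
x=m/L^\alpha,\qquad y=L^\beta/m,\qquad x^\beta y^\alpha=m^{\beta-\alpha}.
\]
So whenever these two programs conflict, they attain the bound of Theorem \ref{thm:region}. In particular, $D_9(1/2,1)=8^{1/3}=2$ is attained by the example in Section \ref{sec:intro}. If instead $N=2^k$, $m=k^3$ and $L=k^4$, the same calculation for $(\alpha,\beta)=(1/2,1)$ makes both ratios asymptotic to $k$. A number of outputs polynomial in the length of the secret is thus enough for an unbounded conflict.

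For Shannon entropy and min-entropy, Theorem \ref{thm:region} reads
\[
x\le-t\log_2t-(1-t)\log_2(1-t)+t\log_2(n-1),\qquad t=1-2^{-1/y}.
\]
The right side is less than $1+\frac12\log_2(n-1)$ and approaches this value as $y\downarrow1$. For example, if a program with at most $257$ outputs has at least five times the Shannon leakage of another program, then its $IL_\infty$ is at least as large. The number five cannot be lowered.

Next consider two IOPs on a secret with bits $A_1,\dots,A_k$. The first models the running time of a password check that stops at the first wrong bit.

\begin{program}{\bf P3} Early Exit
\begin{algorithmic}
\STATE $O=$ length of the longest common prefix of $A$ and $L$
\end{algorithmic}
\end{program}

\noindent The output distribution is $(2^{-1},2^{-2},\dots,2^{-k},2^{-k})$, and $\br$ is the same distribution with $k-1$ in place of $k$. Since $\sum_ir_i^\alpha\le1+\sum_{i\ge1}2^{-i\alpha}$, PROG P3 is regular. It has $IL_\infty=\log2$. Algorithm \ref{alg:compare} therefore puts it on the same level as a program that reveals one bit of the secret.

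\begin{program}{\bf P4} Weighted Sum
\begin{algorithmic}
\STATE $O=L_1A_1+\cdots+L_kA_k$
\end{algorithmic}
\end{program}

\noindent Here the weights are real and not all zero. Li \cite[Theorem 1.4]{Li} proves that, for each $\alpha>0$, the ratio $H_\alpha(O)/H_\infty(O)$ is bounded by a constant depending only on $\alpha$. Together with \eqref{eq:kappa} and $T_\alpha(h)\ge h$, this shows that PROG P4 is regular for every choice of weights. It is thus consistent with P3 and with every FOP.

Finally, consider Smith's program \cite{Smith} on an $8k$-bit secret, which outputs $A$ if $8$ divides $A$ and outputs $1$ otherwise. Here $h=\log(8/7)$, while $\br$ is uniform on $2^{8k-3}$ points. The program is not regular. By Theorem \ref{thm:regular}, it is inconsistent even with some FOP.

\section{Summary}\label{sec:summary}

We have determined how far two R\'enyi leakage metrics with positive parameters can disagree on deterministic programs with $n$ outputs. The set of conflicts is explicit when both parameters are at most $1$ or both are at least $1$. We have also extended conflict-free comparison from FOPs to regular programs, a maximal class under uniform priors, and to all programs up to an optimal polynomial tolerance. For $\alpha<1<\beta$, the exact answer is the one-variable supremum of Proposition \ref{prop:reduce}. In that range we have a closed form for the conflict factor only for large $n$, and only when $\alpha\le1/2$ or $\alpha+\beta<2$. Probabilistic programs are not covered.

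\begin{thebibliography}{99}
\bibitem{Smith} G. Smith, ``On the foundations of quantitative information flow,'' in \emph{Proc. FOSSACS}, pp. 288--302, 2009.
\bibitem{ZS} J. Zhu and M. Srivatsa, ``Quantifying information leakage in finite order deterministic programs,'' arXiv:1009.3951, 2010.
\bibitem{ZSH} J. Zhu, M. Srivatsa, and B. Hajek, ``Quantitative information flow metrics,'' poster, \emph{IEEE Symposium on Security and Privacy}, 2011.
\bibitem{YT} H. Yasuoka and T. Terauchi, ``Quantitative information flow -- verification hardness and possibilities,'' in \emph{Proc. IEEE Computer Security Foundations Symposium}, 2010.
\bibitem{Mal} P. Malacaria, ``Algebraic foundations for information theoretical, probabilistic and guessability measures of information flow,'' arXiv:1101.3453, 2011.
\bibitem{HT} P. Harremo\"es and F. Tops\o e, ``Inequalities between entropy and index of coincidence derived from information diagrams,'' \emph{IEEE Trans. Inform. Theory}, vol. 47, no. 7, pp. 2944--2960, 2001.
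\bibitem{BS} D. W. Berry and B. C. Sanders, ``Bounds on general entropy measures,'' arXiv:quant-ph/0305059, 2003.
\bibitem{Har} P. Harremo\"es, ``Joint range of R\'enyi entropies,'' arXiv:0904.2477, 2009.
\bibitem{SI} Y. Sakai and K. Iwata, ``Sharp bounds between two R\'enyi entropies of distinct positive orders,'' arXiv:1605.00019, 2016.
\bibitem{Li} J. Li, ``Multiplicative comparisons of R\'enyi entropies for weighted Bernoulli sums,'' arXiv:2609.01529, 2026.
\bibitem{KN} S. Karlin and A. Novikoff, ``Generalized convex inequalities,'' \emph{Pacific J. Math.}, vol. 13, pp. 1251--1279, 1963.
\end{thebibliography}

\end{document}
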